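\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\sP}{\mathbb P}
\newcommand{\dif}{\,\mathrm d}

\title{Elementary Proofs for Deterministic Policy Gradients\\ in Continuous Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The continuous-time theory of deterministic policy gradients due to Cheng, Guo and Zhang
has two main theorems. A martingale criterion identifies the value function and the
advantage rate, and the stochastic policy gradient tends to the deterministic one as the
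exploration noise vanishes. Their proof of the second theorem rests on Schauder theory and
five auxiliary lemmas.

We prove both theorems without PDE theory. The criterion follows from one It\^o identity,
used once along a single sample path and once in expectation. The limit theorem follows
from one lemma: to first order, a perturbation of the diffusion coefficient can be imitated
arbitrarily well by a perturbation of the drift, which Girsanov's theorem then removes.
This argument never differentiates in the state variable, and it applies to Lipschitz data
and arbitrary noise laws.
\end{abstract}

\section{Introduction}

Deterministic policy gradient (DPG) methods improve a parameterized feedback control by
gradient ascent. They were developed for discrete-time reinforcement learning (RL) in
\cite{silver}. Cheng, Guo and Zhang \cite{CGZ} carried the theory over to controlled
diffusions. After a gradient formula of the type found in \cite{GM}, their section of main
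results contains two theorems: a martingale characterization of the value function and the
advantage rate \cite[Theorem 3.2]{CGZ}, and the convergence of the stochastic policy
gradient to the DPG \cite[Theorem 3.3]{CGZ}.

\paragraph{Existing proofs.}
The proof of the characterization in \cite{CGZ} follows Jia and Zhou \cite{JZ}. It shows
that a martingale of finite variation vanishes, obtains a pointwise identity by
contradiction using a stopping time, and ends with a uniqueness theorem for the Bellman
PDE. The framework has since been extended to time-inconsistent, mean-field, Hawkes-driven
and reflected problems \cite{GHY,CGPZ,BMY,BHL}.

The limit theorem is much the harder of the two, and we know no proof of it other than
that of \cite{CGZ}. There, both gradients are expressed through the Hessians of the value
functions, which must then be shown to converge. This takes the gradient formula and five
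lemmas \cite[Lemmas 6.2--6.6]{CGZ}. They involve Schauder estimates uniform in the noise,
the maximum principle, two Ascoli arguments, a score-function formula and an integration by
parts in the action.

\paragraph{Probabilistic methods and their obstacles.}
When only the drift depends on the parameter, Girsanov's theorem gives sensitivities
directly \cite{YK,FLLLT,KLP}. A change in the diffusion coefficient, however, typically
makes the laws mutually singular. The usual remedies are pathwise differentiation, adjoint
equations and Malliavin calculus \cite{FLLLT,GM,BHW}. These differentiate the coefficients
in the state, whereas the coefficients in \cite{CGZ} are only Lipschitz in that variable.
So we ask:
\begin{center}
Is basic It\^o calculus enough to prove both theorems?
\end{center}

\paragraph{Our work.}
We show that it is. The results below are numbered as in \cite{CGZ}.
\begin{itemize}
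\item The limit theorem (Theorem \ref{thm:limit}) receives a different proof, which is our
principal contribution. We view a perturbation of the coefficients as an additive forcing
of the state equation. By Gronwall's inequality, replacing this forcing by a moving time
average changes the difference quotient of the value only slightly. The averaged forcing
is a drift, so Girsanov's theorem applies. None of the tools listed above for the original
proof is needed, and the hypotheses become weaker (Remark \ref{rmk:compare}).

\item The martingale characterization (Theorem \ref{thm:mart}) receives a shorter proof. We
keep the opening step of \cite{JZ,CGZ}. We dispense with the stopping time, the argument by
contradiction, the PDE for the true value function and the uniqueness theorem, and hence
with the differentiability assumption. We also correct the statement at the terminal time
(Remark \ref{rmk:terminal}).
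\end{itemize}
Neither proof uses the gradient formula (Proposition \ref{prop:pg}). We include it for
completeness, with essentially the argument of \cite{CGZ}. The analysis of algorithms in
\cite[Section 4]{CGZ} is not considered here.

Both ingredients of our lemma are classical. Compensating an adapted drift by a change of
measure is Bismut's device \cite{bismut}. For the approximation and representation of It\^o
integrals by time integrals, see \cite{LYZ} and its references. We have not seen the two
combined for the present purpose.

\paragraph{Notations.}
As in \cite{CGZ}, $C^{1,2}$ consists of the functions $w$ on $[0,T]\times\R^n$ for which
$w,\partial_tw,\partial_xw,\partial^2_{xx}w$ are continuous, with
$|w|+|\partial_tw|\le C(1+|x|^2)$, $|\partial_xw|\le C(1+|x|)$ and $|\partial^2_{xx}w|\le C$.
The set $\mathcal P(\R^d)$ of probability measures carries the weak topology. For a process
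$Y$ on $[t,T]$ we put
\[
\|Y\|=\sup_{t\le s\le T}\big(\E|Y_s|^2\big)^{1/2}.
\]

\section{Problem Formulation}

Let $W$ be an $n$-dimensional Brownian motion on a filtered probability space satisfying
the usual conditions. Fix $T>0$, $\beta\ge0$ and a measurable action set
$\mathcal A\subset\R^d$. Let $b,\sigma,r$ be continuous on $[0,T]\times\R^n\times\R^d$, with
values in $\R^n$, $\R^{n\times n}$ and $\R$, and let $g:\R^n\to\R$ be continuous. Write
$\Sigma=\sigma\sigma^\top$.

A \emph{control} is a measurable, adapted, square-integrable, $\mathcal A$-valued process
$\alpha$. Its state process from $(t,x)$ solves
\begin{equation}\label{eq:state}
\mathrm dX_s=b(s,X_s,\alpha_s)\dif s+\sigma(s,X_s,\alpha_s)\dif W_s,\qquad X_t=x.
\end{equation}
The policies are Borel maps $\mu_\phi:[0,T]\times\R^n\to\mathcal A$, $\phi\in\R^k$. We write
$X^\phi$ for the solution of \eqref{eq:state} with $\alpha_s=\mu_\phi(s,X_s)$, and set
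\[
V^\phi(t,x)=\E\Big[\int_t^Te^{-\beta(s-t)}r\big(s,X^\phi_s,\mu_\phi(s,X^\phi_s)\big)\dif s
+e^{-\beta(T-t)}g(X^\phi_T)\Big].
\]

\begin{Assumption}\label{as:wp}
The functions $b,\sigma$ are Lipschitz in $(x,a)\in\R^n\times\mathcal A$, uniformly in $t$,
and $|r(t,x,a)|+|g(x)|\le C(1+|x|^2+|a|^2)$ for $a\in\mathcal A$. Both $|\mu_\phi(t,0)|$ and
the Lipschitz constant of $\mu_\phi(t,\cdot)$ are bounded, uniformly in $t$ and locally
uniformly in $\phi$.
\end{Assumption}

For $w\in C^{1,2}$ define the continuous function
\[
A[w](t,x,a)=\partial_tw-\beta w+b(t,x,a)^\top\partial_xw
+\tfrac12\operatorname{Tr}\big(\Sigma(t,x,a)\partial^2_{xx}w\big)+r(t,x,a),
\]
with $w$ and its derivatives evaluated at $(t,x)$. When $V^\phi\in C^{1,2}$, the
\emph{advantage rate} is $A^\phi=A[V^\phi]$.

\section{Main Results}

\subsection{The DPG Formula}

The next condition is used only for Proposition \ref{prop:pg}. It is Assumption 2 of
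\cite{CGZ}, together with the continuity of $\mu$ that the pointwise Bellman equation there
presupposes.

\begin{Assumption}\label{as:diff}
The functions $\partial_ab,\partial_a\Sigma,\partial_ar,\mu,\partial_\phi\mu$ exist and are
jointly continuous, and $V^\phi\in C^{1,2}$ for every $\phi$. Uniformly in $t$ and locally
uniformly in $\phi$, the derivative $\partial_\phi[f(t,x,\mu_\phi(t,x))]$ is $O(1+|x|)$ for
$f=b$ and $O(1+|x|^2)$ for $f=\Sigma,r$.
\end{Assumption}

\begin{prop}\label{prop:pg}
Under Assumptions \ref{as:wp} and \ref{as:diff}, for all $t,x,\phi$,
\[
\partial_\phi V^\phi(t,x)=\E\int_t^Te^{-\beta(s-t)}\,\partial_\phi\mu_\phi(s,X^\phi_s)^\top
\partial_aA^\phi\big(s,X^\phi_s,\mu_\phi(s,X^\phi_s)\big)\dif s.
\]
\end{prop}

\subsection{The Martingale Characterization}

Fix $\phi$. For each $(t,x)$ let $\mathcal O(t,x)\subset\mathcal A$ be a neighborhood of
$\mu_\phi(t,x)$, or indeed any set containing that point. Put
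\[
\mathcal D=\{(t,x,a):0\le t<T,\ x\in\R^n,\ a\in\mathcal O(t,x)\}.
\]

\begin{thm}\label{thm:mart}
Let Assumption \ref{as:wp} hold. Let $\hat V\in C^{1,2}$ and
$\hat q\in C([0,T]\times\R^n\times\mathcal A)$ satisfy
\begin{equation}\label{eq:bellman}
\hat V(T,x)=g(x),\qquad \hat q(t,x,\mu_\phi(t,x))=0\qquad\text{for all }(t,x).
\end{equation}
Suppose that for each $(t,x,a)\in\mathcal D$ there is a control $\alpha$ with
$\lim_{s\searrow t}\alpha_s=a$ a.s.\ such that, with $X$ given by \eqref{eq:state},
\begin{equation}\label{eq:M}
M_s=e^{-\beta(s-t)}\hat V(s,X_s)+\int_t^se^{-\beta(u-t)}(r-\hat q)(u,X_u,\alpha_u)\dif u,
\qquad s\in[t,T],
\end{equation}
is a martingale, or merely a local martingale. Then $\hat V=V^\phi$ on $[0,T]\times\R^n$, and
$\hat q=A^\phi$ on the closure of $\mathcal D$ in $[0,T]\times\R^n\times\mathcal A$.
\end{thm}

\begin{rmk}[Terminal time]\label{rmk:terminal}
In \cite{CGZ} the equality $\hat q=A^\phi$ is also asserted at all points $(T,x,a)$ with
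$a\in\mathcal O(T,x)$. The proof there reduces to $t<T$ by continuity, and so tacitly
assumes that these points lie in the closure of $\mathcal D$. They do, for example, if
$\mu_\phi$ is continuous and the neighborhoods are open balls of $\mathcal A$ of a fixed
radius centered at $\mu_\phi(t,x)$. Theorem \ref{thm:mart} then covers them.

For arbitrary neighborhoods the assertion at $t=T$ is false. Take $n=1$, $\mathcal A=\R$,
$b=r=g=0$, $\sigma=1$ and $\mu_\phi(t,x)=T-t$. Let $\mathcal O(t,x)=(0,\infty)$ for $t<T$ and
$\mathcal O(T,x)=\R$. With constant controls, $\hat V=0$ and $\hat q=\min(a,0)$ satisfy all
the hypotheses, including those of \cite{CGZ}. Yet $\hat q(T,x,-1)=-1$ and $A^\phi\equiv0$.
\end{rmk}

\subsection{The DPG as a Limit of Stochastic Policy Gradients}

\begin{Assumption}\label{as:limit}
\begin{enumerate}
\item[(1)] $\mathcal A=\R^d$. The functions $b,\sigma,r,g$ are bounded, and Lipschitz in
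$(x,a)$ uniformly in $t$. The derivatives $\partial_ab,\partial_a\sigma,\partial_ar$ exist and
are continuous, and $\Sigma\succeq\kappa I$ for some $\kappa>0$.
\item[(2)] The functions $\mu$ and $\partial_\phi\mu$ are continuous in $(\phi,t,x)$. Both
$\sup_x|\partial_\phi\mu_\phi(t,x)|$ and the Lipschitz constant of $\mu_\phi(t,\cdot)$ are
bounded, uniformly in $t$ and locally uniformly in $\phi$.
\end{enumerate}
\end{Assumption}

Consider the stochastic policy that adds noise with law $\nu\in\mathcal P(\R^d)$ to the
action $\mu_\phi(t,x)$. For $f\in\{b,\Sigma,r\}$ let
\begin{equation}\label{eq:average}
\tilde f^{\phi,\nu}(t,x)=\int_{\R^d}f(t,x,\mu_\phi(t,x)+z)\,\nu(\mathrm dz).
\end{equation}
The exploratory dynamics \cite{WZZ} and the value of this policy are
\begin{gather*}
\mathrm d\tilde X_s=\tilde b^{\phi,\nu}(s,\tilde X_s)\dif s
+\tilde\Sigma^{\phi,\nu}(s,\tilde X_s)^{1/2}\dif W_s,\qquad \tilde X_t=x,\\
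\tilde V^{\phi,\nu}(t,x)=\E\Big[\int_t^Te^{-\beta(s-t)}\tilde r^{\phi,\nu}(s,\tilde X_s)\dif s
+e^{-\beta(T-t)}g(\tilde X_T)\Big].
\end{gather*}

\begin{thm}\label{thm:limit}
Let Assumption \ref{as:limit} hold and let $(t,x)\in[0,T]\times\R^n$. Then
$\tilde V^{\phi,\delta_0}(t,x)=V^\phi(t,x)$, and $\partial_\phi\tilde V^{\phi,\nu}(t,x)$ exists
and is continuous in $(\phi,\nu)\in\R^k\times\mathcal P(\R^d)$. In particular, if
$\nu_\tau\to\delta_0$ weakly as $\tau\to0$, then for every $\phi$,
\[
\lim_{\tau\to0}\partial_\phi\tilde V^{\phi,\nu_\tau}(t,x)=\partial_\phi V^\phi(t,x).
\]
\end{thm}

\begin{rmk}[Comparison of hypotheses]\label{rmk:compare}
This contains \cite[Theorem 3.3]{CGZ}. Assumption 3 of that paper implies ours. It further
requires $g\in C_b^{2+\alpha}$, a bounded policy, and H\"older conditions on the data and
their derivatives. Assumption 4 of that paper concerns policies with densities
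$\chi_\tau(a-\mu_\phi(t,x))$, which is the case $\nu_\tau(\mathrm dz)=\chi_\tau(z)\dif z$. Its
concentration condition at $u=0$ says that $\nu_\tau\to\delta_0$ weakly. We do not use its
other conditions.
\end{rmk}

\section{Proofs of Main Results}

Besides It\^o's formula and isometry, we use the following textbook facts \cite{KS,zhang}.
\begin{itemize}
\item An SDE with uniformly Lipschitz, possibly random, coefficients that are square
integrable at the origin has a unique square-integrable solution. For deterministic
coefficients of linear growth and a deterministic initial point, the solution is Markov and
unique in law, and its moments are bounded in terms of $T$, the initial point and the
growth constant.
\item A continuous local martingale of finite variation is constant.
\item (L\'evy) If $O$ is progressive with values in the orthogonal matrices, then
$\int O\dif W$ is a Brownian motion.
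\item (Girsanov) If $\vartheta$ is bounded and progressive, then
$Z_s=\exp(-\int_t^s\vartheta^\top\mathrm dW-\frac12\int_t^s|\vartheta|^2\dif u)$ is a
martingale, and $W+\int_t^\cdot\vartheta\dif u$ is a Brownian motion on $[t,T]$ under
$Z_T\cdot\sP$.
\end{itemize}

We also record one estimate. Fix $(t,x)$, and let $B(s,y)$ and $S(s,y)$ be $L$-Lipschitz in
$y$. Say that $Y$ \emph{solves $(B,S)$ with forcing $N$} if $\|Y\|<\infty$ and
\[
Y_s=x+\int_t^sB(u,Y_u)\dif u+\int_t^sS(u,Y_u)\dif W_u+N_s,\qquad s\in[t,T].
\]
If $Y'$ does so with forcing $N'$, then
$\E|Y_s-Y'_s|^2\le3\|N-N'\|^2+3L^2(T+1)\int_t^s\E|Y_u-Y'_u|^2\dif u$. By Gronwall's inequality,
\begin{equation}\label{eq:gronwall}
\|Y-Y'\|\le C_{L,T}\,\|N-N'\|.
\end{equation}
This includes the usual \emph{stability}: if $(B_j,S_j)\to(B,S)$ pointwise, with common
Lipschitz and growth constants, then the unforced solutions converge in $\|\cdot\|$. Indeed,
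the unforced solution $X$ of $(B,S)$ solves $(B_j,S_j)$ with forcing
$\int(B-B_j)(u,X_u)\dif u+\int(S-S_j)(u,X_u)\dif W_u$, which tends to zero by dominated
convergence.

\subsection{Proofs of Theorem \ref{thm:mart} and Proposition \ref{prop:pg}}

For $w\in C^{1,2}$ and a solution of \eqref{eq:state}, It\^o's formula reads
\begin{equation}\label{eq:ito}
\begin{split}
&e^{-\beta(s-t)}w(s,X_s)+\int_t^se^{-\beta(u-t)}r(u,X_u,\alpha_u)\dif u\\
&\qquad=w(t,x)+\int_t^se^{-\beta(u-t)}A[w](u,X_u,\alpha_u)\dif u+I_s,
\end{split}
\end{equation}
where $I_s=\int_t^se^{-\beta(u-t)}(\partial_xw)^\top\sigma\dif W_u$ is a local martingale. When
$X=X^\psi$ for some $\psi\in\R^k$, the integrand of $I$ is $O(1+|X^\psi_u|^2)$, so $\E I_T=0$.
Hence, if $w(T,\cdot)=g$,
\begin{equation}\label{eq:mean}
V^\psi(t,x)-w(t,x)=\E\int_t^Te^{-\beta(s-t)}A[w]\big(s,X^\psi_s,\mu_\psi(s,X^\psi_s)\big)\dif s.
\end{equation}

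\begin{proof}[Proof of Theorem \ref{thm:mart}]
Fix $(t,x,a)\in\mathcal D$ and its control $\alpha$. By \eqref{eq:ito} with $w=\hat V$,
\[
M_s-\hat V(t,x)-I_s=\int_t^se^{-\beta(u-t)}\big(A[\hat V]-\hat q\big)(u,X_u,\alpha_u)\dif u.
\]
This is a continuous local martingale of finite variation, so almost surely it vanishes for
all $s$. Take one sample path on which it vanishes and $(X_u,\alpha_u)\to(x,a)$ as
$u\searrow t$. Dividing by $s-t$ and letting $s\searrow t$ gives
\begin{equation}\label{eq:pointwise}
A[\hat V](t,x,a)=\hat q(t,x,a).
\end{equation}
For $a=\mu_\phi(t,x)$ the right side is zero by \eqref{eq:bellman}. So \eqref{eq:mean} with
$w=\hat V$ and $\psi=\phi$ gives $\hat V=V^\phi$. Now \eqref{eq:pointwise} says that
$\hat q=A^\phi$ on $\mathcal D$, and by continuity on its closure.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pg}]
By the Markov property, \eqref{eq:M} is a martingale for $\hat V=V^\phi$, $\hat q=0$ and
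$\alpha_s=\mu_\phi(s,X^\phi_s)$. So $A^\phi(t,x,\mu_\phi(t,x))=0$ for $t<T$, by
\eqref{eq:pointwise}. The function $G(\psi,s,y)=\partial_\psi[A^\phi(s,y,\mu_\psi(s,y))]$ is
continuous, and is $O(1+|y|^2)$ for $\psi$ near $\phi$. By \eqref{eq:mean} with $w=V^\phi$,
\[
V^\psi(t,x)-V^\phi(t,x)=(\psi-\phi)^\top\,\E\int_t^T\!\!\int_0^1e^{-\beta(s-t)}
G\big(\phi+\lambda(\psi-\phi),s,X^\psi_s\big)\dif\lambda\dif s.
\]
As $\psi\to\phi$, stability gives $\|X^\psi-X^\phi\|\to0$, and the fourth moments of $X^\psi$
stay bounded. The integrand is thus bounded in $L^2$ and converges in measure, hence in
$L^1$, to $e^{-\beta(s-t)}G(\phi,s,X^\phi_s)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:limit}}

Fix $(t,x)$, and recall that $g$ is bounded and Lipschitz. Let $\mathcal C_L$ be the set of
continuous maps
\[
c=(B,S,R):[t,T]\times\R^n\to\R^n\times\R^{n\times n}\times\R
\]
that are $L$-Lipschitz in the state, with $S$ invertible and $|c|+|S^{-1}|\le L$. For
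$c\in\mathcal C_L$, let $X^c$ be the unforced solution of $(B,S)$, and put
\[
\Phi_c(Y)=\int_t^Te^{-\beta(s-t)}R(s,Y_s)\dif s+e^{-\beta(T-t)}g(Y_T),\qquad
v(c)=\E\,\Phi_c(X^c).
\]
In the following lemma the base point of the difference quotient is allowed to move. This
will give existence and continuity of the gradient together.

\begin{lemma}\label{lem:key}
Let $c$, $c_j$ and $c_j+\varepsilon_jh_j$ belong to $\mathcal C_L$, where
$0\ne\varepsilon_j\to0$. Suppose that the $h_j$ are uniformly bounded and that
$(c_j,h_j)\to(c,h)$ locally uniformly. Then
\[
Q_j=\frac{v(c_j+\varepsilon_jh_j)-v(c_j)}{\varepsilon_j}
\]
converges to a finite limit, which depends on the sequences only through $(c,h)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
Put $c^{\phi,\nu}=(\tilde b^{\phi,\nu},(\tilde\Sigma^{\phi,\nu})^{1/2},\tilde r^{\phi,\nu})$, so
that $\tilde V^{\phi,\nu}(t,x)=v(c^{\phi,\nu})$. Restrict $\phi$ to an arbitrary ball.

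The integrand in \eqref{eq:average} is uniformly Lipschitz in the state, and both it and
its $\phi$-derivative are bounded and continuous. Integration against $\nu$ preserves these
bounds. It also gives joint continuity in $(\phi,\nu,s,y)$, because
$\delta_{p_j}\otimes\nu_j\to\delta_p\otimes\nu$ weakly whenever $p_j\to p$ and $\nu_j\to\nu$.
The matrix square root is smooth on positive definite matrices, and
$\tilde\Sigma^{\phi,\nu}$ stays in a compact convex set $\{\kappa I\preceq\Gamma\preceq CI\}$.
Therefore all $c^{\phi,\nu}$ lie in one class $\mathcal C_L$, and $c^{\phi,\nu}(s,y)$ and
$\partial_\phi c^{\phi,\nu}(s,y)$ are bounded and jointly continuous.

Fix a coordinate vector $\mathbf e\in\R^k$ and set
$Q(\phi,\nu,\varepsilon)=[v(c^{\phi+\varepsilon\mathbf e,\nu})-v(c^{\phi,\nu})]/\varepsilon$. If
$(\phi_j,\nu_j)\to(\phi,\nu)$ and $0\ne\varepsilon_j\to0$, then Lemma \ref{lem:key} applies to
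\[
c_j=c^{\phi_j,\nu_j}\to c^{\phi,\nu},\qquad
h_j=\int_0^1\partial_\phi c^{\phi_j+\lambda\varepsilon_j\mathbf e,\nu_j}\,\mathbf e\dif\lambda
\to\partial_\phi c^{\phi,\nu}\,\mathbf e.
\]
So $Q(\phi_j,\nu_j,\varepsilon_j)$ tends to a number $D(\phi,\nu)$ that is the same for all
such sequences. Taking $(\phi_j,\nu_j)$ constant shows that $D(\phi,\nu)$ is the partial
derivative of $\tilde V^{\phi,\nu}(t,x)$ in the direction $\mathbf e$. Given any
$(\phi_j,\nu_j)\to(\phi,\nu)$, we can thus choose $\varepsilon_j\in(0,1/j)$ with
$|Q(\phi_j,\nu_j,\varepsilon_j)-D(\phi_j,\nu_j)|<1/j$. It follows that
$D(\phi_j,\nu_j)\to D(\phi,\nu)$. Hence the gradient exists and is jointly continuous.

Finally, $O=\Sigma^{-1/2}\sigma$ is orthogonal. Evaluating it along
$(s,X^\phi_s,\mu_\phi(s,X^\phi_s))$, we see that $X^\phi$ solves the exploratory equation for
$\nu=\delta_0$, driven by the Brownian motion $\int O\dif W$. Uniqueness in law gives
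$\tilde V^{\phi,\delta_0}=V^\phi$.
\end{proof}

\section{Proof of the Technical Lemma}

\begin{proof}[Proof of Lemma \ref{lem:key}]
Write $c_j=(B_j,S_j,R_j)$ and $h=(h^B,h^S,h^R)$, and similarly for $h_j$. Let $X=X^c$ and
$X^j=X^{c_j+\varepsilon_jh_j}$. By stability, $\|X^j-X\|\to0$. We repeatedly use the following
case of bounded convergence: if $f_j\to f$ locally uniformly and the $f_j$ are continuous
and uniformly bounded, then
\begin{equation}\label{eq:bdd}
\|Y^j-X\|\to0\quad\Longrightarrow\quad\E\int_t^T|f_j(s,Y^j_s)-f(s,X_s)|^2\dif s\to0.
\end{equation}

\emph{Step 1: replace the perturbation by a drift.}
The process $X^j$ solves $(B_j,S_j)$ with forcing $\varepsilon_jN^j$, where
\[
N^j_s=\int_t^sh^B_j(u,X^j_u)\dif u+\int_t^sh^S_j(u,X^j_u)\dif W_u.
\]
Define $N$ in the same way from $h$ and $X$. By \eqref{eq:bdd}, $\|N^j-N\|\to0$.

Fix a bounded progressive $\R^n$-valued process $\eta$, and put
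$K^\eta_s=\int_t^s\eta_u\dif u$. Let $Y^j$ solve $(B_j,S_j)$ with forcing
$\varepsilon_jK^\eta$. By \eqref{eq:gronwall},
$\|X^j-Y^j\|\le C_{L,T}|\varepsilon_j|\,\|N^j-K^\eta\|$. Hence $\|Y^j-X\|\to0$ and, as $R_j$
and $g$ are Lipschitz,
\begin{equation}\label{eq:error}
\E\big|\Phi_{c_j}(X^j)-\Phi_{c_j}(Y^j)\big|\le C_0\,|\varepsilon_j|\,\|N^j-K^\eta\|,
\end{equation}
where $C_0$ depends neither on $j$ nor on $\eta$.

\emph{Step 2: remove the drift.}
Put $\theta^j_s=S_j(s,Y^j_s)^{-1}\eta_s$ and $\theta_s=S(s,X_s)^{-1}\eta_s$. These processes are
bounded by a constant $C_\eta$, and $\theta^j\to\theta$ in $L^2(\mathrm ds\otimes\sP)$ by
\eqref{eq:bdd}. Let $Z^j$ be the Girsanov density for $\vartheta=\varepsilon_j\theta^j$. Since
\[
\mathrm dY^j_s=B_j(s,Y^j_s)\dif s+S_j(s,Y^j_s)\big(\mathrm dW_s+\varepsilon_j\theta^j_s\dif s\big),
\]
uniqueness in law gives $v(c_j)=\E[Z^j_T\,\Phi_{c_j}(Y^j)]$. Consequently,
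\begin{equation}\label{eq:split}
\begin{split}
Q_j={}&\E\int_t^Te^{-\beta(s-t)}h^R_j(s,X^j_s)\dif s
+\E\Big[\Phi_{c_j}(Y^j)\,\frac{1-Z^j_T}{\varepsilon_j}\Big]\\
&+\frac{\E[\Phi_{c_j}(X^j)-\Phi_{c_j}(Y^j)]}{\varepsilon_j}.
\end{split}
\end{equation}
We have $\E Z^j_s=1$ and $\E(Z^j_s)^2\le\exp(\varepsilon_j^2C_\eta^2T)$, so $\|Z^j-1\|\to0$. By
It\^o's isometry,
\[
\frac{1-Z^j_T}{\varepsilon_j}=\int_t^TZ^j_s(\theta^j_s)^\top\mathrm dW_s
\longrightarrow\int_t^T\theta_s^\top\mathrm dW_s\quad\text{in }L^2.
\]
Also $\Phi_{c_j}(Y^j)\to\Phi_c(X)$ in $L^2$, by \eqref{eq:bdd} and the Lipschitz continuity of
$g$. The sum of the first two terms of \eqref{eq:split} therefore tends to
\[
\ell(\eta)=\E\Big[\int_t^Te^{-\beta(s-t)}h^R(s,X_s)\dif s
+\Phi_c(X)\int_t^T\theta_s^\top\mathrm dW_s\Big],
\]
a number determined by $(c,h,\eta)$. Bounding the third term by \eqref{eq:error}, we get
\begin{equation}\label{eq:limsup}
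\limsup_{j\to\infty}|Q_j-\ell(\eta)|\le C_0\,\|N-K^\eta\|.
\end{equation}

\emph{Step 3: choose the drift.}
Set $N_s=0$ for $s<t$. As $h$ is bounded, $\E|N_s-N_u|^2\le C|s-u|$. For $\delta>0$, the
process $\eta_s=(N_s-N_{s-\delta})/\delta$ is progressive and square integrable, and
\[
K^\eta_s=\frac1\delta\int_{s-\delta}^sN_u\dif u,\qquad\text{so}\qquad
\|N-K^\eta\|\le\sqrt{C\delta}.
\]
Truncating $\eta$ at a high level changes it arbitrarily little in
$L^2(\mathrm ds\otimes\sP)$, and hence changes $K^\eta$ arbitrarily little in $\|\cdot\|$. So
there are bounded progressive processes $\eta^m$, chosen from $(c,h)$ alone, with
$\|N-K^{\eta^m}\|\to0$. By \eqref{eq:limsup}, the sequence $(Q_j)$ is Cauchy and its limit
equals $\lim_m\ell(\eta^m)$. This depends only on $(c,h)$.
\end{proof}

\section{Conclusion}

Both main theorems of \cite{CGZ} follow from basic stochastic calculus. The martingale
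characterization comes from one It\^o identity. The vanishing-noise limit is a special case
of the continuity of the policy gradient in the noise law, and this continuity comes from
Gronwall's inequality and Girsanov's theorem. Ellipticity serves only to invert the
diffusion matrix and to take its square root, and no regularity theory for the value
function is required.

\end{document}
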